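\documentclass[10pt,twoside]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\def\bX{{\boldsymbol X}}
\def\bY{{\boldsymbol Y}}
\def\bZ{{\boldsymbol Z}}
\def\bS{{\boldsymbol S}}
\def\bI{{\boldsymbol I}}
\def\bA{{\boldsymbol A}}
\def\ba{{\boldsymbol a}}
\def\bu{{\boldsymbol u}}
\def\bx{{\boldsymbol x}}
\def\by{{\boldsymbol y}}
\def\bz{{\boldsymbol z}}
\def\bzero{{\boldsymbol 0}}
\def\bmu{{\boldsymbol\mu}}
\def\bSigma{{\boldsymbol\Sigma}}
\def\R{\mathbb{R}}
\def\eps{\varepsilon}

\begin{document}

\title{\bf\large The Detection Boundary for the Kurtosis of Infinitely Divisible Populations with Monotone Data Missing Not at Random}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
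\footnotesize{
We test normality with $N$ two-step monotone observations of fixed dimension, allowing the probability of observing the $p$ incomplete variables to vary with the data by a factor $e^\gamma$. The alternatives are infinitely divisible, have bounded standardized eighth moments, and are observed completely at random at a fixed rate. For $N^{-1/2}\ll\gamma\ll\log N$, we prove that the smallest excess in Mardia's kurtosis that any test can detect is asymptotically $8p(p+2)\gamma/\log^2(N\gamma^2)$. If the incomplete observations are discarded, $p$ is replaced by the full dimension. We also find the order of this boundary for every $\gamma\in[0,\infty]$; it is $N^{-1/2}$ only when $\gamma=O(N^{-1/2})$. One- and two-sided tests based on the statistic of Yamada, Romer, and Richards cannot detect an excess of smaller order than $\min(\gamma,1)$, whatever their weights.
}
\end{abstract}

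\section{Introduction}

Clinical studies and surveys often record some variables on every subject and the others only on those who remain in the study. For such data, Yamada, Romer, and Richards (2015) extended the kurtosis test of Mardia (1970). Following Henze (1994), they derived the limiting distribution of their statistic, $b_{2,p,q}$, for populations with eight moments. Kurita and Seo (2021, 2023) approximated the null moments of related statistics, and Gaigall and W\"ubbolding (2026) gave a BHEP test for incomplete data. The theory of $b_{2,p,q}$ assumes that the data are missing completely at random (MCAR), and the statistic then resolves differences in kurtosis of order $N^{-1/2}$.

In this paper, we ask how far the MCAR assumption can be weakened, by any test. The sample is
\begin{equation}\label{sample}
\binom{\bX_1}{\bY_1}\ \cdots\ \binom{\bX_n}{\bY_n}\ \
\begin{matrix}\\ \bY_{n+1}\end{matrix}\ \
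\begin{matrix}\\ \cdots\end{matrix}\ \
\begin{matrix}\\ \bY_N\end{matrix}
\end{equation}
with $\bX_j\in\R^p$ and $\bY_j\in\R^q$. The probability of observing $\bX_j$ may depend on both $\bX_j$ and $\bY_j$, but its largest and smallest values differ by a factor of at most $e^\gamma$. Restrictions of this kind are standard in sensitivity analysis; cf.\ Rosenbaum (1987) and Aronow and Lee (2013).

The closest earlier work concerns estimation. Ma, Verchand, Berrett, Wang, and Samworth (2024) introduced the realisable contamination model, which confines the observation probability to a given interval. They showed that a normal mean can then be estimated at the rate $(\log N)^{-1/2}$. Verchand, Pensia, Haque, and Kuditipudi (2026) treated normal covariance matrices, for which the rate is $(\log N)^{-1}$; see also Diakonikolas, Kane, and Pittas (2026) and Ma, Verchand, Gao, and Samworth (2026). These logarithmic rates are obtained by assuming normality. We know of no earlier detection boundary for testing that assumption under such mechanisms. We borrow two ideas from Ma et al.\ (2024): a mechanism can make two different populations agree except in their tails, and the data can be compared with a band around a normal distribution.

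Some restriction on the alternatives is needed, since otherwise the mechanism can reproduce an excess kurtosis of order $\min(\gamma,1)$ exactly. We use the infinitely divisible distributions. This nonparametric class contains the $t$, Laplace, and generalized hyperbolic families, and within it the excess kurtosis vanishes only at the normal distributions. Takemura, Matsui, and Kuriki (2006) used such alternatives to establish the local optimality of skewness and kurtosis tests with complete data. Ruegg (1970) and Horn (1972) proved that a nondegenerate infinitely divisible law with normal tails is normal. Our main tool is a quantitative version of that fact, with a sharp constant.

The paper is arranged as follows. Section \ref{prelim} sets out the hypotheses. In Section \ref{test} we construct a test and prove that it is invariant and holds its level. Section \ref{results} states the detection boundary, its exact constant when $N^{-1/2}\ll\gamma\ll\log N$, the loss from discarding the incomplete observations, and the limitation of $b_{2,p,q}$; it ends with an application to $t$ populations. We prove the stability theorem in Appendix \ref{appA}, the lower bounds in Appendix \ref{appB}, and the upper bounds in Appendix \ref{appC}.

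\section{Notation and preliminaries}\label{prelim}

The dimensions $p,q\ge1$ are fixed, and $d=p+q$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $G$ for a standard normal variable. The letter $C$ denotes a constant that may change from line to line.

Let $\bZ=(\bX',\bY')'$ have distribution $P$, with mean $\bmu$ and nonsingular covariance matrix $\bSigma$. Its excess kurtosis is
$$
\kappa(P)=E\big[(\bZ-\bmu)'\bSigma^{-1}(\bZ-\bmu)\big]^2-d(d+2).
$$
Let $R\in\{0,1\}$ satisfy $\Pr(R=1\mid\bZ)=\pi(\bZ)$. We draw $N$ independent copies of $(\bZ,R)$, delete $\bX$ when $R=0$, and list the complete cases first. This gives (\ref{sample}), and we put $\tau=n/N$. For $\gamma<\infty$, let $\Pi(\gamma)$ be the set of measurable $\pi:\R^d\to[0,1]$ with $\sup\pi\le e^\gamma\inf\pi$. Let $\Pi(\infty)$ contain all mechanisms. Thus $\gamma=0$ is MCAR. Only the ratio is restricted, and not the endpoints of the range of $\pi$.

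Fix $\delta\in(0,1)$ and $M>d(d+2)(d+4)(d+6)$. Let $\kappa_N>0$, $\gamma=\gamma_N$, and $\gamma'=\gamma'_N$ be sequences with
\begin{equation}\label{gammas}
0\le\gamma'\le\gamma\le\infty,\qquad \delta e^{\gamma'}\le1 .
\end{equation}
The hypotheses are:
\begin{itemize}
\item[$H_0$:] $P$ is normal and $\pi\in\Pi(\gamma)$.
\item[$H_1$:] $P$ is infinitely divisible, $E[(\bZ-\bmu)'\bSigma^{-1}(\bZ-\bmu)]^4\le M$, $\kappa(P)\ge\kappa_N$, $\pi\in\Pi(\gamma')$, and $E\pi(\bZ)=\delta$.
\end{itemize}
The choice $\gamma'=0$ describes a statistician who guards against a bias that is in fact absent. The choice $\gamma'=\gamma$ allows the same bias under both hypotheses.

Fix $\alpha\in(0,1)$. We call $\kappa_N$ {\it detectable} if some sequence of tests $\varphi_N$ satisfies $\limsup\sup_{H_0}E\varphi_N\le\alpha$ and $\inf_{H_1}E\varphi_N\to1$. We call it {\it undetectable} if every sequence of tests satisfies
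\begin{equation}\label{undetectable}
\limsup_{N\to\infty}\Big(\inf_{H_1}E\varphi_N-\sup_{H_0}E\varphi_N\Big)\le0 .
\end{equation}
A {\it complete-case test} is one that does not use $\bY_{n+1},\ldots,\bY_N$.

The $j$th cumulant of a real random variable is denoted by $k_j$. If the variable is infinitely divisible with L\'evy measure $\Lambda$, then $k_j=\int y^j\Lambda(dy)$ for $j\ge3$, whenever the $j$th moment exists (see Sato, 1999). Hence, if $P$ is infinitely divisible with $\bSigma=\bI_d$ and L\'evy measure $\Lambda$, then
\begin{equation}\label{levy}
\kappa(P)=\int\|\bz\|^4\Lambda(d\bz),\qquad k_4(\bu'\bZ)=\int(\bu'\bz)^4\Lambda(d\bz).
\end{equation}

Finally, let $\gamma<\infty$, let $c\in[e^{-\gamma},1]$, and let $\Delta$ be a nonnegative continuous function on $[-\infty,\infty]$. A distribution function $F$ {\it lies in the band} $\mathcal B(c,\gamma,\Delta)$ if, for all $-\infty\le x<y\le\infty$,
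\begin{equation}\label{band}
\begin{aligned}
c\{\Phi(y)-\Phi(x)\}-\Delta(x)-\Delta(y)&\le F(y)-F(x)\\
&\le ce^\gamma\{\Phi(y)-\Phi(x)\}+\Delta(x)+\Delta(y).
\end{aligned}
\end{equation}

\section{Testing kurtosis without the MCAR assumption}\label{test}

\subsection{The test}

Let $\widehat\bmu$ and $\widehat\bSigma$ be the normal-theory maximum likelihood estimators from (\ref{sample}), and let the subscript $2$ mark the blocks belonging to $\bY$. For weights $c_1,c_2>0$, the statistic of Yamada et al.\ (2015) is
$$
b_{2,p,q}=\frac{c_1}N\sum_{j\le n}\big[(\bZ_j-\widehat\bmu)'\widehat\bSigma^{-1}(\bZ_j-\widehat\bmu)\big]^2
+\frac{c_2}N\sum_{j>n}\big[(\bY_j-\widehat\bmu_2)'\widehat\bSigma_{22}^{-1}(\bY_j-\widehat\bmu_2)\big]^2 .
$$
We replace it by three tests. In each, a quadratic form involving the inverse of a singular matrix is read as $+\infty$.

The first test, $\varphi^{(1)}$, rejects when Mardia's kurtosis of $\bY_1,\ldots,\bY_N$ exceeds its upper $\alpha/2$ point under normality.

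The second depends on constants $\theta\in(0,1/4)$ and $K\ge1$. Put
$$
\Delta_n(x)=Ke^\gamma n^{-1/2}e^{-\theta x^2}.
$$
The test $\varphi^{(2)}$ accepts when there exist a vector $\bmu_0$, a positive definite matrix $\bSigma_0$, and $c\in[e^{-\gamma},1]$ such that, for every $\bu\ne\bzero$, the empirical distribution function of
\begin{equation}\label{proj}
\bu'(\bZ_j-\bmu_0)/(\bu'\bSigma_0\bu)^{1/2},\qquad j=1,\ldots,n,
\end{equation}
lies in $\mathcal B(c,\gamma,\Delta_n)$. It also accepts if $n=0$ or $\gamma=\infty$. The acceptance region is a projection of a Borel set, so it is universally measurable.

The third test is needed only for very large $\gamma$. Let $\bar\bZ$ and $\bS$ be the mean and covariance matrix, with divisor $n$, of the complete cases. Then $\varphi^{(3)}$ rejects when $n\ge N^{3/4}$ and
$$
\max_{j\le n}(\bZ_j-\bar\bZ)'\bS^{-1}(\bZ_j-\bar\bZ)>96\,\tau^{-2}\log N .
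$$
Our test is $\varphi^*=\max(\varphi^{(1)},\varphi^{(2)},\varphi^{(3)})$.

\subsection{Invariance and level}

\begin{theorem}\label{level}
The three tests are invariant under the nonsingular maps
$$
(\bX,\bY)\to(\bA_{11}\bX+\bA_{12}\bY+\ba_1,\ \bA_{22}\bY+\ba_2).
$$
There is a constant $K=K(d,\theta,\alpha)$ such that $\sup_{H_0}E\varphi^{(2)}\le\alpha/2$ for all $N$ and $\gamma$, and $\sup_{H_0}E\varphi^*\le\alpha+o(1)$.
\end{theorem}

\noindent{\it Proof}.
The first test is an affine invariant function of the $\bY_j$, and the others are affine invariant functions of the complete cases. The stated maps also preserve both hypotheses. As in Yamada et al.\ (2015), we may therefore assume, here and in the appendices, that $\bmu=\bzero$ and $\bSigma=\bI_d$. The size of $\varphi^{(1)}$ is at most $\alpha/2$, because $\bY$ is always observed.

Given $n\ge1$, the complete cases are a random sample from a distribution $P_1$ with $c\le dP_1/dP\le ce^\gamma$, where $c=\inf\pi/E\pi\in[e^{-\gamma},1]$. Consider the functions
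$$
\bz\mapsto e^{\theta x^2}1(\bu'\bz>x),\qquad \|\bu\|=1,\ x\ge0.
$$
Their subgraphs are formed from three half-spaces, so they are a VC-subgraph class. They have the envelope $H(\bz)=e^{\theta\|\bz\|^2}$, and $\int H^2dP_1\le e^\gamma(1-4\theta)^{-d/2}$. For such a class, the expected supremum of the difference between sample and population means is at most $Cn^{-1/2}(\int H^2dP_1)^{1/2}$, with $C$ depending only on the VC index (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).

By Markov's inequality, for large $K$ the following holds with probability at least $1-\alpha/2$: for every unit $\bu$, the empirical and $P_1$-distribution functions of $\bu'\bZ$ differ at each $x$ by at most $\Delta_n(x)$. Negative $x$ are covered by replacing $\bu$ with $-\bu$. On this event $\varphi^{(2)}$ accepts, with $\bmu_0=\bzero$ and $\bSigma_0=\bI_d$.

For $\varphi^{(3)}$, consider all $N$ vectors before any deletion. With probability tending to one, $\max_j\|\bZ_j\|^2\le3\log N$ and, by the same maximal inequality, the empirical and true probabilities of all slabs differ by at most $N^{-1/4}/10$. A slab of width $\tau$ has normal probability less than $0.4\tau$. If $n\ge N^{3/4}$, it therefore contains at most $n/2$ of the vectors. Hence $\bu'\bS\bu\ge\tau^2/8$ for every unit $\bu$, whichever $n$ cases are complete. Since $\|\bZ_j-\bar\bZ\|^2\le12\log N$, the test accepts. $\qed$

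\section{The detection boundary}\label{results}

All results in this section refer to the hypotheses of Section \ref{prelim}, subject to (\ref{gammas}). The main theorem gives the boundary with its constant.

\begin{theorem}\label{sharp}
Suppose that $N^{1/2}\gamma\to\infty$ and $\gamma=o(\log N)$. Put $L=\log(N\gamma^2)$ and
$$
\kappa^*(r)=\frac{8r(r+2)(\gamma+\gamma')}{L^2}.
$$
\begin{itemize}
\item[(i)] If $\limsup\kappa_N/\kappa^*(p)<1$, then $\kappa_N$ is undetectable.
\item[(ii)] If $\liminf\kappa_N/\kappa^*(p)>1$, then $\kappa_N$ is detectable, by $\varphi^*$ with $\theta$ sufficiently close to $1/4$.
\item[(iii)] Among complete-case tests, (i) and (ii) hold with $\kappa^*(p+q)$ in place of $\kappa^*(p)$ and $\varphi^{(2)}$ in place of $\varphi^*$.
\end{itemize}
\end{theorem}

The next theorem covers every $\gamma$, from MCAR to an unrestricted null mechanism.

\begin{theorem}\label{rate}
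For any sequence $\gamma\in[0,\infty]$, put $\bar\gamma=\min(\gamma,\log N)$ and
$$
\rho_N=N^{-1/2}+\frac{\bar\gamma}{\log^2(e+N\bar\gamma^2)} .
$$
If $\kappa_N/\rho_N\to0$, then $\kappa_N$ is undetectable. If $\kappa_N/\rho_N\to\infty$, then $\kappa_N$ is detectable by $\varphi^*$, for any fixed $\theta\in(0,1/4)$.
\end{theorem}

Reading off the order of $\rho_N$, we obtain the following result.

\begin{corollary}
The boundary has order $N^{-1/2}$ if and only if $\gamma=O(N^{-1/2})$. It has order $(\log N)^{-2}$ for each fixed $\gamma\in(0,\infty)$, and order $(\log N)^{-1}$ for $\gamma=\infty$.
\end{corollary}

The statistic $b_{2,p,q}$ does not attain these logarithmic gains, and no test attains them under moment conditions alone.

\begin{theorem}\label{moments}
Suppose that $\kappa_N=o(\min(\gamma,1))$.
\begin{itemize}
\item[(i)] Inequality (\ref{undetectable}) holds for every test that rejects when $b_{2,p,q}$ falls outside an interval. The weights and the interval, which may be unbounded, can depend on $n$, $N$, and $\gamma$.
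\item[(ii)] If infinite divisibility is omitted from $H_1$, then $\kappa_N$ is undetectable.
\end{itemize}
\end{theorem}

The upper bounds rest on the following stability theorem.

\begin{theorem}\label{stability}
Fix $\theta\in(0,1/4)$ and $M<\infty$. Consider a sequence of quadruples $(F,c,\gamma,\eps)$ with $\eps\to0$, $\gamma/\eps\to\infty$, and $\gamma=o(\log(1/\eps))$. Suppose that $F$ is infinitely divisible, with variance $v>0$ and eighth central moment at most $Mv^4$. Suppose also that $F$ lies in $\mathcal B(c,\gamma,\Delta)$, where $\Delta(x)=\eps e^{-\theta x^2}+\eps^2$. Then
$$
\frac{k_4}{v^2}\le\big\{24(1-2\theta)^2+o(1)\big\}\frac{\gamma}{\log^2(\gamma/\eps)} .
$$
\end{theorem}

\begin{remark}{\rm
For $N^{-1/2}\ll\gamma\le1$, the boundary lies below the order $\gamma$ required by $b_{2,p,q}$ by a factor of order $\log^2(N\gamma^2)$, and no test can gain more. The incomplete observations divide the boundary by $d(d+2)/\{p(p+2)\}$. This ratio does not depend on the proportion of observations that are incomplete.

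We have not determined the constant when $\gamma=O(N^{-1/2})$ or when $\gamma$ is at least of order $\log N$. The test $\varphi^{(2)}$ requires $\gamma$ to be specified, and we make no claim that it is easy to compute.
}\end{remark}

\subsection{Application to $t$ populations}

Let $\bY$ be normal, and let $\bX$ be independent of $\bY$ with a $p$-variate $t$ distribution on $\nu\ge9$ degrees of freedom. Suppose that the data are MCAR. Here $\kappa(P)=2p(p+2)/(\nu-4)$, and a test that relies on MCAR detects the non-normality whenever $\nu=o(N^{1/2})$.

Now require the test to remain valid for a fixed $\gamma\in(0,\infty)$. Theorem \ref{sharp} applies, and the alternatives used in Appendix \ref{appB} are these $t$ populations. The critical number of degrees of freedom is therefore asymptotically
$$
\nu=\frac{\log^2N}{4\gamma},
$$
for every $p$. Above it, by any fixed factor, the power of a valid test is asymptotically no greater than its level.

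The cholesterol study analyzed by Yamada et al.\ (2015) has $p=1$ and $q=2$. For that design the constant $8r(r+2)$ is $24$ with the full sample and $120$ with the complete cases alone. This comparison is asymptotic, and it gives no numerical conclusion at that study's sample size of $28$.

\bigskip
{\noindent{\bf\Large References}
\medskip
\parskip=3pt
\parindent=0pt

Aronow, P. M., and Lee, D. K. K. (2013). Interval estimation of population means under unknown but bounded probabilities of sample selection. {\it Biometrika}, {\bf 100}, 235--240.

Arras, B., and Houdr\'e, C. (2019). {\sl On Stein's Method for Infinitely Divisible Laws with Finite First Moment}. Springer, Cham.

Barndorff-Nielsen, O., and Halgreen, C. (1977). Infinite divisibility of the hyperbolic and generalized inverse Gaussian distributions. {\it Z. Wahrsch. Verw. Gebiete}, {\bf 38}, 309--311.

Diakonikolas, I., Kane, D. M., and Pittas, T. (2026). High-dimensional Gaussian mean estimation under realizable contamination. arXiv:2603.16798.

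Gaigall, D., and W\"ubbolding, P. (2026). A BHEP test for multivariate normality on incomplete data. arXiv:2607.03335.

Henze, N. (1994). On Mardia's kurtosis test for multivariate normality. {\it Commun. Statist. Theory Methods}, {\bf 23}, 1031--1045.

Horn, R. A. (1972). On necessary and sufficient conditions for an infinitely divisible distribution to be normal or degenerate. {\it Z. Wahrsch. Verw. Gebiete}, {\bf 21}, 179--187.

Kurita, E., and Seo, T. (2021). Multivariate normality test based on kurtosis with two-step monotone missing data. Technical Report 21-05, Hiroshima Statistical Research Group.

Kurita, E., and Seo, T. (2023). A multivariate normality test based on kurtosis with three-step monotone missing data. Technical Report 23-03, Hiroshima Statistical Research Group.

Ma, T., Verchand, K. A., Berrett, T. B., Wang, T., and Samworth, R. J. (2024). Estimation beyond missing (completely) at random. arXiv:2410.10704.

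Ma, T., Verchand, K. A., Gao, C., and Samworth, R. J. (2026). Adaptive confidence intervals with missing data. arXiv:2609.28336.

Mardia, K. V. (1970). Measures of multivariate skewness and kurtosis with applications. {\it Biometrika}, {\bf 57}, 519--530.

Rosenbaum, P. R. (1987). Sensitivity analysis for certain permutation inferences in matched observational studies. {\it Biometrika}, {\bf 74}, 13--26.

Ruegg, A. (1970). A characterization of certain infinitely divisible laws. {\it Ann. Math. Statist.}, {\bf 41}, 1354--1356.

Sato, K. (1999). {\sl L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press.

Takemura, A., Matsui, M., and Kuriki, S. (2006). Skewness and kurtosis as locally best invariant tests of normality. arXiv:math/0608499.

van der Vaart, A. W., and Wellner, J. A. (1996). {\sl Weak Convergence and Empirical Processes}. Springer, New York.

Verchand, K. A., Pensia, A., Haque, S., and Kuditipudi, R. (2026). High-dimensional estimation with missing data: Statistical and computational limits. arXiv:2603.16712.

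Yamada, T., Romer, M. M., and Richards, D. St. P. (2015). Kurtosis tests for multivariate normality with monotone incomplete data. {\it TEST}, {\bf 24}, 532--557. arXiv:1411.7060.
}

\appendix

\section{Stability of the normal law among infinitely divisible laws}\label{appA}

\subsection{A bound on the L\'evy measure}

\begin{lemma}\label{jumps}
Let $U$ be infinitely divisible with L\'evy measure $\Lambda$, and put $\bar\Lambda(y)=\Lambda\{x:|x|>y\}$. For $y>0$ and every integer $i\ge1$,
$$
\big(1-e^{-2\bar\Lambda(y)/i}\big)^i\le2^{i+1}\Pr(|U|>iy/2).
$$
\end{lemma}

\noindent{\it Proof}.
Let $U'$ be an independent copy of $U$. Then $U-U'$ is distributed as a sum $S_0+S_1+\cdots+S_i$ of independent symmetric variables, where $S_1,\ldots,S_i$ are compound Poisson with rate $2\bar\Lambda(y)/i$ and symmetric jumps of modulus greater than $y$. With probability $2^{-i}(1-e^{-2\bar\Lambda(y)/i})^i$, each of $S_1,\ldots,S_i$ has a first jump and that jump is positive. Given this event, the rest of the sum is symmetric, so $U-U'>iy$ with conditional probability at least $1/2$. Finally, $\Pr(U-U'>iy)\le\Pr(|U|>iy/2)$. $\qed$

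\subsection{The proof of Theorem \ref{stability}}

The idea is to show that a truncated cumulant generating function of $F$ obeys the L\'evy--Khintchine formula, up to small errors, on a long interval. A three-point Chebyshev argument then bounds its quartic coefficient. Truncation is necessary because $F$ need not have exponential moments.

Put $\ell=\log(\gamma/\eps)$, so that $\ell\to\infty$. We have $\gamma=o(\ell)$, because $\ell\ge\log(1/\eps)$ whenever $\gamma\ge1$. Write $A\preceq A'$ if $|A|\le e^{o(\ell)}A'$, uniformly in any free variables. Thus $\ell\preceq1$, $\gamma\preceq1$, $e^\gamma\preceq1$, and $e^\gamma-1\preceq\gamma$. Call a quantity {\it negligible} if it is $O(\gamma e^{-\zeta\ell})$ for some fixed $\zeta>0$. A negligible quantity is $o(1)$ and $o(\gamma/\ell^2)$, and $\eps=\gamma e^{-\ell}$ is negligible.

Fix $\eta\in(0,1/8)$ and define positive numbers by
$$
x_0^2=\frac{2\ell}{1-2\theta},\qquad x_i=(1-i\eta)x_0\ \ (1\le i\le4),\qquad a=\frac{\eta^2x_0}4,\qquad B^2=\frac{\log(1/\eps)}\theta .
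$$
Eventually $1\le a\le x_0\le B$. Since $\eps\preceq e^{-\ell}$ and $\theta x_0^2<\ell$, we have $\Delta(x)\preceq\eps e^{-\theta x^2}$ for $|x|\le x_0$. Also $\eps B^2\preceq e^{-\ell}$ and $x_0^2<4\ell$. Hence
\begin{equation}\label{Delta}
\Delta(x)\preceq\gamma e^{-\eta\ell}\phi(x)\quad(|x|\le x_1),\qquad\eps^2B^2\preceq\gamma\phi(x_1).
\end{equation}

\medskip\noindent{\it Step 1: Regularization.}
Let $U$ have distribution function $F$ and mean $m$. By (\ref{band}), $\Pr(|U|>\ell)\to0$ and $\Pr(|U|>B)=O(\eps^2)$. With $U'$ an independent copy, the Cauchy--Schwarz inequality gives
$$
2v=E(U-U')^2\le4\ell^2+\{2E(U-U')^4\Pr(|U|>\ell)\}^{1/2}=4\ell^2+o(v).
$$
So $v\le3\ell^2$, and $|m|\le\ell+2v^{1/2}$ by Chebyshev's inequality. Therefore $EU^8\preceq1$ and $k_8\preceq1$.

Lemma \ref{jumps} with $i=1$ gives $\bar\Lambda(2B)=O(\eps^2)$. Write $U=V+W$, where $W$ is the independent compound Poisson sum of the jumps of modulus greater than $2B$. Then $\Pr(W\ne0)=O(\eps^2)$. The first four cumulants of $W$ are at most $\{\bar\Lambda(2B)k_8\}^{1/2}\preceq\eps$ in modulus.

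Let $s=1/\ell$ and $U^\circ=(V+sG)/(1+s^2)^{1/2}$, with $G$ independent of $V$. This variable is infinitely divisible, has jumps in $[-2B,2B]$, and has a bounded continuous density $f$. Moreover, $E(U^\circ)^8\preceq1$ and $\Pr(|U^\circ|>2B)=O(\eps^2)$.

If $\phi_s$ is the $N(0,s^2)$ density, then $V+sG$ has density
$$
\int_0^\infty\Pr(x-h<V\le x+h)\,|\phi_s'(h)|\,dh
$$
at $x$. Apply (\ref{band}) inside the integral. The error terms contribute at most
$$
Cs^{-1}E\{|G|\Delta(x+sG)\}\le Cs^{-1}\Delta\big(x/(1+s^2)^{1/2}\big),
$$
by the Cauchy--Schwarz inequality, the bound $Ee^{-2\theta(x+sG)^2}\le e^{-2\theta x^2/(1+4\theta s^2)}$, and $4\theta<1$. After rescaling,
\begin{equation}\label{density}
c\phi-\Delta^\circ\le f\le ce^\gamma\phi+\Delta^\circ\ \hbox{ on }\R,\qquad0\le\Delta^\circ\preceq\Delta .
\end{equation}

From now on $U$, $m$, $v$, and $k_j$ refer to $U^\circ$. We shall prove that
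\begin{equation}\label{goal}
v\to1,\qquad k_4\le\{96+o(1)\}\gamma/x_4^4 .
\end{equation}
These relations pass back to the original variable, because $s\to0$ and the first four cumulants of $W$ are negligible. Since $96/x_0^4=24(1-2\theta)^2/\ell^2$ and $\eta$ is arbitrary, they imply the theorem.

By (\ref{density}), $f-\phi\preceq\gamma\phi+\Delta$. Use this on $|x|\le2B$ and the Cauchy--Schwarz inequality on $|x|>2B$ to obtain
\begin{equation}\label{tail}
\int_{|x|>y}(1+x^4)|f(x)-\phi(x)|\,dx\preceq\gamma e^{-y^2/4}+\eps,\qquad y\ge0.
\end{equation}
Taking $y=0$ shows that $m$, $v-1$, $k_3$, and $k_4$ are all $\preceq\gamma$.

\medskip\noindent{\it Step 2: A convolution identity.}
By Kolmogorov's formula,
$$
\log Ee^{itU}=imt+\int(e^{ity}-1-ity)\,y^{-2}\,\Gamma(dy)
$$
for a measure $\Gamma$ of mass $v$ on $[-2B,2B]$. Let $\lambda$ be the image of $\Gamma(dy)\,dh$, $0\le h\le1$, under $(y,h)\mapsto hy$. It is supported on $[-2B,2B]$ and has mass $v$, with $\int y\,d\lambda=k_3/2$ and $\int y^2d\lambda=k_4/3$. We have
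\begin{equation}\label{stein}
z(x):=\int_x^\infty(u-m)f(u)\,du=-\int_{-\infty}^x(u-m)f(u)\,du=(f*\lambda)(x).
\end{equation}
Indeed, $z$ and $f*\lambda$ are continuous, and differentiation of Kolmogorov's formula shows that both have Fourier transform $E\{(U-m)e^{itU}\}/(it)$. This is the Stein identity for infinitely divisible laws; cf.\ Arras and Houdr\'e (2019).

Let $\lambda_a$ be the restriction of $\lambda$ to $[-a,a]$, and let $\lambda^a=\lambda-\lambda_a$. Since $a\ge1$,
\begin{equation}\label{lambdamoments}
\lambda_a(\R)-1,\quad\int y\,d\lambda_a,\quad\int y^2d\lambda,\quad\lambda^a(\R)\quad\hbox{are all }\preceq\gamma .
\end{equation}

\medskip\noindent{\it Step 3: The quantity $\int y^2d\lambda^a$ is negligible.}
Let $g(x)=\max(|x|-a/2,0)^2$. Put $g_1(x)=\int_0^xg$, $\bar g(y)=Eg(U+y)$, and $g_0=\int g\phi\le Ce^{-a^2/16}$. By (\ref{tail}), $\bar g(0)-g_0$ and $\bar g'(0)$ are negligible. By (\ref{stein}),
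$$
\int\bar g\,d\lambda=\int gz=\int(x-m)g_1(x)f(x)\,dx .
$$
By (\ref{tail}), this differs negligibly from $\int(x-m)g_1(x)\phi(x)\,dx=g_0$. As $(v-1)g_0$ is also negligible, so is
$$
\int\{\bar g(y)-\bar g(0)-y\bar g'(0)\}\,\lambda(dy).
$$
The integrand is nonnegative, because $\bar g$ is convex. Since $\Pr(|U|\le a/4)\to1$ by (\ref{tail}), we have $\bar g(y)\ge y^2/32$ for $|y|>a$. The integrand is then at least $y^2/64$ for such $y$, which proves the claim.

\medskip\noindent{\it Step 4: The identity survives truncation.}
Let $w=f/\phi$ on $[-x_1,x_1]$ and $w=1$ elsewhere, and put $\tilde f=w\phi$. Since $c\le1\le ce^\gamma$, relations (\ref{Delta}) and (\ref{density}) give
\begin{equation}\label{w}
w-1\preceq\gamma,\qquad1/w\preceq1,\qquad\sup\log w-\inf\log w\le\{1+o(1)\}\gamma .
\end{equation}
Define $\tilde z(x)=\int_x^\infty(u-m)\tilde f(u)\,du$ for $x\ge0$, and $\tilde z(x)=-\int_{-\infty}^x(u-m)\tilde f(u)\,du$ for $x<0$. Then $\tilde z/\phi-1\preceq\gamma$ on $\R$. Put
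$$
D(x)=\frac{\tilde z(x)-(\tilde f*\lambda_a)(x)}{\phi(x)}=\frac{\tilde z(x)}{\phi(x)}-\int w(x-y)e^{xy-y^2/2}\lambda_a(dy).
$$
Expand $e^{xy-y^2/2}$ in $y$, with a remainder of second order. By (\ref{lambdamoments}) and (\ref{w}),
\begin{equation}\label{Dglobal}
D(x)\preceq\gamma(1+x^2)e^{a|x|},\qquad x\in\R .
\end{equation}
We next show that $D$ is negligible on $[-x_3,x_3]$.

First, we claim that
\begin{equation}\label{zdiff}
\tilde z(x)-z(x)\preceq\gamma\phi(x_1),\qquad|x|\le x_1.
\end{equation}
For $x\ge0$, the difference is $\int_{x_1}^\infty(u-m)\{\phi(u)-f(u)\}\,du$. The range $[x_1,3B]$ contributes an amount $\preceq\gamma\phi(x_1)+\eps e^{-\theta x_1^2}+\eps^2B^2$. For $|u|\ge B$, we have $f(u)\preceq\eps^2$ by (\ref{density}), so $z(3B)\preceq\eps^2$ by (\ref{stein}). Thus the range $[3B,\infty)$ contributes an amount $\preceq\eps^2$. Now (\ref{Delta}) gives (\ref{zdiff}). The case $x<0$ is symmetric.

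Second, let $J=f*\lambda^a\ge0$. For $|x|\le x_2$, the convolutions $f*\lambda_a$ and $\tilde f*\lambda_a$ agree, so
\begin{equation}\label{J}
J(x)=z(x)-(\tilde f*\lambda_a)(x).
\end{equation}
Using $e^t\ge1+t$, we find that
$$
\frac{J(x)}{\phi(x)}\le\frac{z(x)}{\phi(x)}-(\inf w)\int(1+xy-y^2/2)\,\lambda_a(dy).
$$
By (\ref{lambdamoments}), (\ref{w}), and (\ref{zdiff}), it follows that $J(\pm x_2)\preceq\gamma\phi(x_2)$.

By (\ref{Delta}), (\ref{density}), and (\ref{w}), we have on all of $\R$
\begin{equation}\label{compare}
\phi\preceq f+\phi(x_1),\qquad f\preceq\phi+\phi(x_1).
\end{equation}
Put $I(x)=(\phi*\lambda^a)(x)/\phi(x)=\int e^{xy-y^2/2}\lambda^a(dy)$. The first relation in (\ref{compare}), together with $\lambda^a(\R)\preceq\gamma$, gives $I(\pm x_2)\preceq\gamma$. Since $\lambda^a$ is carried by $|y|>a$,
$$
I(x)\le e^{-\eta ax_0}\{I(x_2)+I(-x_2)\},\qquad|x|\le x_3,
$$
and this is negligible. By the second relation in (\ref{compare}), $J(x)/\phi(x)\preceq I(x)+\gamma\phi(x_1)/\phi(x_3)$ is negligible on the same range. Finally, $D=(\tilde z-z+J)/\phi$ there, by (\ref{J}). So $D$ is negligible on $[-x_3,x_3]$.

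For $|t|\le x_4$, the event $|G+t|>x_3$ implies $|G|>\eta x_0$. By (\ref{Dglobal}), it contributes to $ED(G+t)$ an amount
$$
\preceq\gamma\exp(ax_3-\eta^2x_0^2/2)\le\gamma\exp(-\eta^2x_0^2/4).
$$
Hence $ED(G+t)$ is negligible, uniformly for $|t|\le x_4$.

\medskip\noindent{\it Step 5: The extremal problem.}
Let $\Psi(t)=\int e^{tx}\tilde f(x)\,dx=e^{t^2/2}Ew(G+t)$. By Fubini's theorem,
$$
t\int e^{tx}\tilde z(x)\,dx=\Psi'(t)-m\Psi(t)-\int(u-m)\tilde f(u)\,du .
$$
The last integral equals $\int_{|u|>x_1}(u-m)\{\phi(u)-f(u)\}\,du$, which is negligible by (\ref{tail}). By the definition of $D$,
$$
\int e^{tx}\tilde z(x)\,dx=\Psi(t)\int e^{ty}\lambda_a(dy)+e^{t^2/2}ED(G+t).
$$
Divide by $\Psi(t)\ge e^{t^2/2}\inf w$. Uniformly for $|t|\le x_4$, and up to a negligible error,
\begin{equation}\label{ode}
(\log\Psi)'(t)=m+t\int e^{ty}\lambda_a(dy).
\end{equation}

Put $\chi(t)=\frac12\{\log\Psi(t)+\log\Psi(-t)-t^2\}$. By (\ref{w}), all values of $\chi$ lie in an interval of length $\{1+o(1)\}\gamma$. Integration of (\ref{ode}) gives
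$$
\chi(t)-\chi(0)=\sum_{j\ge1}A_jt^{2j}+o(\gamma),\qquad|t|\le x_4,
$$
where
$$
A_1=\frac{\lambda_a(\R)-1}2,\qquad A_j=\frac{\int y^{2j-2}d\lambda_a}{2j\,(2j-2)!}\ge0\quad(j\ge2).
$$
The combination $\chi(x_4)-2\chi(x_4/\sqrt2)+\chi(0)$ is at most $\{2+o(1)\}\gamma$. It removes the term $j=1$ and multiplies the $j$th term by $1-2^{1-j}\ge1/2$ for $j\ge2$. Therefore
$$
\sum_{j\ge2}A_jx_4^{2j}\le\{4+o(1)\}\gamma,\qquad|A_1|x_4^2\le\{5+o(1)\}\gamma .
$$
By Step 3, $k_4-24A_2$ and $v-1-2A_1$ are negligible. Since $\gamma=o(x_4^2)$, this proves (\ref{goal}). $\qed$

\section{The lower bounds}\label{appB}

\subsection{A pair of indistinguishable models}\label{pair}

Let $r=p$ or $r=d$, and suppose that $\kappa_N\to0$. Under the alternative, let the first $r$ coordinates of $\bZ$ have the $t$ density
$$
f(\bx)=f(\bzero)e^{h(\|\bx\|^2)},\qquad h(s)=-\tfrac12(\nu+r)\log(1+s/\nu).
$$
Let any remaining coordinates be independent standard normal variables. This population is infinitely divisible, because the $t$ law is a normal variance mixture whose inverse gamma mixing law is infinitely divisible (Barndorff-Nielsen and Halgreen, 1977). Choose $\nu$ so that its excess kurtosis, $2r(r+2)/(\nu-4)$, equals $\kappa_N$. Then $\nu\to\infty$, and the moment condition of $H_1$ holds for large $N$.

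Let $0\le s_0=o(\nu)$. Let $s\mapsto-s/(2\sigma^2)$ be the chord of $h$ through $0$ and $s_0$, or its tangent at $0$ if $s_0=0$. Then $\sigma\to1$. Put $g(s)=h(s)+s/(2\sigma^2)$. Since $0\le h''\le\omega:=(\nu+r)/(2\nu^2)$, the error formula for linear interpolation gives
\begin{equation}\label{chord}
-\omega s_0^2/8\le g(s)\le0\quad(s\le s_0),\qquad0\le g(s)\le\omega s^2/2\quad(s>s_0).
\end{equation}
Regard $g$ as a function of $\bx$ through $s=\|\bx\|^2$, and write $g=g_+-g_-$ for its positive and negative parts. If $\phi_\sigma$ is the $N_r(\bzero,\sigma^2\bI_r)$ density, then $f=A\phi_\sigma e^g$ with $A=f(\bzero)/\phi_\sigma(\bzero)\to1$.

Assume that
\begin{equation}\label{fits}
\omega s_0^2/8\le\gamma+\gamma' ,
\end{equation}
and put $\xi=\gamma'/(\gamma+\gamma')$, with $\xi=0$ if $\gamma'=0$. With normalizing constants $a_0$ and $a_1$, define the densities
$$
f_1=fe^{\xi g_-}/a_1,\qquad f_0=fe^{\xi g_--g_+}/a_0=A\phi_\sigma e^{-(1-\xi)g_-}/a_0 .
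$$
The alternative uses the mechanism $\pi_1=\delta f_1/f$. The null population has $\phi_\sigma$ in place of $f$ and uses $\pi_0=\delta f_0/\phi_\sigma$.

Since $a_1\ge1$, we have $\pi_1\le\delta e^{\gamma'}\le1$. Since $a_0\ge1-\int fg_+\to1$, we have $\pi_0\le\delta A/a_0\le1$ for large $N$. By (\ref{chord}) and (\ref{fits}), $\pi_1\in\Pi(\gamma')$ and $\pi_0\in\Pi(\gamma)$.

In both models, $\Pr(R=1)=\delta$. Given $R=1$, the first $r$ coordinates have density $f_1$ or $f_0$. If $r=p$, then $\bY$ is standard normal and independent of $(\bX,R)$ in both models. Consider everything observed on one subject when $r=p$, or what a complete-case test sees of that subject when $r=d$. In either case, the squared Hellinger distance between the two laws is $H^2=\delta\int(f_1^{1/2}-f_0^{1/2})^2$.

Normalizing a function in $L^2$ at most doubles its distance from a unit vector, and $\delta f_1\le f$. Hence
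\begin{equation}\label{hellinger}
H^2\le4\delta\int f_1(1-e^{-g_+/2})^2\le\int fg_+^2\le C\nu^{-2}\int_{\|\bx\|^2>s_0}\|\bx\|^8f(\bx)\,d\bx .
\end{equation}
If $NH^2\to0$, the total variation distance between the two samples tends to zero, and (\ref{undetectable}) follows.

\subsection{The lower bounds in Theorems \ref{sharp} and \ref{rate}}

Under the assumptions of Theorem \ref{sharp}, $L\to\infty$ and $\gamma=o(L)$. Suppose that $\kappa_N\le(1-\eta)\kappa^*(r)$ for a fixed $\eta\in(0,1)$. Then
$$
\nu\ge\frac{L^2}{4(1-\eta)(\gamma+\gamma')} .
$$
Take $s_0=2(1+\eta/3)L$. Then $s_0=o(\nu)$, and (\ref{fits}) holds for large $N$ because $(1-\eta)(1+\eta/3)^2<1$.

For fixed $\zeta\in(0,1)$, the last integral in (\ref{hellinger}) is at most
$$
C(1+s_0/\nu)^{-(1-\zeta)\nu/2}\int_0^\infty s^{3+r/2}(1+s/\nu)^{-\zeta\nu/2}\,ds=O\big(e^{-(1-\zeta-o(1))s_0/2}\big).
$$
With $\zeta$ small, this is $O(e^{-(1+\eta/4)L})$. Since $N\nu^{-2}=O(N\gamma^2)=O(e^L)$, we obtain $NH^2\to0$. The choice $r=p$ proves Theorem \ref{sharp}(i), and $r=d$ proves the lower bound in (iii).

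For Theorem \ref{rate}, it suffices to consider subsequences of three kinds:
\begin{itemize}
\item[(a)] $N^{1/2}\gamma$ is bounded, and $\rho_N\asymp N^{-1/2}$;
\item[(b)] the assumptions of Theorem \ref{sharp} hold, and $\rho_N\asymp\gamma/L^2$;
\item[(c)] $\gamma/\log N$ is bounded away from zero, and $\rho_N\asymp1/\log N$.
\end{itemize}
Let $\kappa_N=o(\rho_N)$. In case (a), take $r=p$ and $s_0=0$ in (\ref{hellinger}), which gives $NH^2=O(N\kappa_N^2)\to0$. Case (b) has just been proved. In case (c), shrink both hypotheses by replacing $\gamma'$ with $0$ and $\gamma$ with $\max(1,\kappa_N\log^2N)=o(\log N)$. For the smaller hypotheses, $\kappa^*(p)\ge\{24+o(1)\}\kappa_N$, so Theorem \ref{sharp}(i) applies. $\qed$

\subsection{The proof of Theorem \ref{moments}}

Choose a bounded even function $h$ with $\int h\phi=\int x^2h\phi=0$ and $\int x^4h\phi=1$. An even polynomial restricted to $[-1,1]$ will do. Consider the null model
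$$
P=N_d(\bzero,\bI_d),\qquad\pi(\bz)=\delta\{1+\kappa_Nh(z_1)\}.
$$
For large $N$, this mechanism belongs to $\Pi(\gamma)$. It yields exactly the same distribution of (\ref{sample}) as MCAR sampling from the population with density $\{1+\kappa_Nh(z_1)\}\prod_i\phi(z_i)$. That population has excess kurtosis $\kappa_N$ and satisfies the moment bound for large $N$. This proves (ii).

For (i), compare the same null model with MCAR sampling from a population with independent coordinates. Its first coordinate is a standardized $t$ variable with $6/(\nu-4)=\kappa_N$, and the others are standard normal. This alternative belongs to $H_1$ for large $N$. In both models $n$ has the same binomial law and, given $n$, the incomplete cases are standard normal. The complete cases have the same moments through order four in the two models, and their moments through order twelve tend to the normal ones.

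Rescale the weights so that $c_1+c_2=1$. Near the normal moments, $b_{2,p,q}$ is a smooth function of $\tau$, $c_1$, and the sample moments through order four of the two groups. Condition on $n$, and take any sequence along which $\tau\to\delta$ and $c_1$ converges. By Lyapunov's theorem and the delta method, $b_{2,p,q}$ is asymptotically normal at the rate $N^{-1/2}$, with the same centering and limiting variance in both models.

The linear terms for the two groups are polynomials with leading parts proportional to $c_1\|\bz\|^4$ and $c_2\|\by\|^4$. The limiting variance is therefore positive. Hence the Kolmogorov distance between the two conditional laws tends to zero. By a subsequence argument, the convergence is uniform in the weights and in $|\tau-\delta|\le N^{-1/4}$. Averaging over $n$ proves (i). $\qed$

\section{The upper bounds}\label{appC}

The levels were obtained in Theorem \ref{level}. For the power, fix $\beta>0$. Consider, along any subsequence, models $(P,\pi)$ in $H_1$ under which the test accepts with probability at least $\beta$. We bound $\kappa(P)$ from above and reach a contradiction. Constants may depend on $\beta$.

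\subsection{From acceptance to a band for the population}

\begin{lemma}\label{transfer}
Let $\gamma<\infty$, and suppose that $\varphi^{(2)}$ accepts with probability at least $\beta$ under a model in $H_1$. For large $N$ and every unit vector $\bu$, some variable $(\bu'\bZ-\mu_0)/\sigma_0$, with $\sigma_0>0$, has its distribution function in a band $\mathcal B(c,\gamma+\gamma',\Delta)$, where
$$
\Delta(x)=\eps e^{-4\theta^2x^2}+\eps^2,\qquad\eps=Ce^\gamma N^{-1/2}.
$$
\end{lemma}

\noindent{\it Proof}.
Let $F$ be the distribution function of $\bu'\bZ$. Let $F_1$ be its distribution function given $R=1$, and let $\widehat F$ be the empirical version of $F_1$. Put $H=\min(\widehat F,1-\widehat F)$. We claim that, with probability greater than $1-\beta$, we have $n\ge\delta N/2$ and
\begin{equation}\label{weighted}
|\widehat F-F_1|\le C\big(n^{-1/2}H^{2\theta}+n^{-1}\big)\quad\hbox{on }\R .
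\end{equation}
By the quantile transformation, it suffices to consider a uniform sample. Its order statistics can be written as $\xi_i=S_i/S_{n+1}$, where the $S_i$ are partial sums of standard exponential variables. The H\'ajek--R\'enyi inequality gives
$$
\Pr\Big(\max_{i\le n+1}i^{-2\theta}|S_i-i|\ge t\Big)\le t^{-2}\sum_{i\le n+1}i^{-4\theta}\le Ct^{-2}n^{1-4\theta}.
$$
Hence $\xi_i-i/n=O_p(n^{-1/2}(i/n)^{2\theta})$, uniformly in $i\le n$. Also $\xi_1=O_p(n^{-1})$. Since $\widehat F=i/n$ on $[\xi_i,\xi_{i+1})$, this proves (\ref{weighted}) where $\widehat F\le1/2$. The other half follows by symmetry.

There is therefore a sample for which $n\ge\delta N/2$, (\ref{weighted}) holds, and the test accepts. Fix it, and change location and scale as in (\ref{proj}). Then $\widehat F$ lies in some $\mathcal B(c,\gamma,\Delta_n)$. Applying (\ref{band}) to half-lines gives
$$
H(x)\le e^\gamma e^{-x^2/2}+Ke^\gamma n^{-1/2}e^{-\theta x^2}.
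$$
If $H(x)>0$, then $n^{-1/2}\le H(x)^{1/2}$. Solving the resulting quadratic inequality yields $H(x)^{1/2}\le(K+1)e^\gamma e^{-\theta x^2}$. By (\ref{weighted}), $F_1$ lies in the band with the same $c$ and $\gamma$ and with error function $C(e^\gamma N^{-1/2}e^{-4\theta^2x^2}+N^{-1})$.

Finally, $c'\le dF_1/dF\le c'e^{\gamma'}$ for some $c'\in[e^{-\gamma'},1]$, and $1/c'\le1/\delta$. Thus $F$ lies in the stated band, with $c/(c'e^{\gamma'})$ in place of $c$. $\qed$

\subsection{The upper bounds in Theorem \ref{sharp}}

Combine Lemma \ref{transfer} with Theorem \ref{stability}, using $4\theta^2$ in place of $\theta$ and $\gamma+\gamma'$ in place of $\gamma$. Here $\log\{(\gamma+\gamma')/\eps\}=L/2-\gamma+O(1)\sim L/2$. The directions may vary with $N$, so
\begin{equation}\label{directions}
\sup_{\|\bu\|=1}k_4(\bu'\bZ)\le\big\{96(1-8\theta^2)^2+o(1)\big\}\frac{\gamma+\gamma'}{L^2}.
\end{equation}
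The constant tends to $24$ as $\theta\uparrow1/4$.

For $\bu$ uniform on the unit sphere of $\R^r$, we have $E(\bu'\bx)^4=3\|\bx\|^4/\{r(r+2)\}$. Averaging (\ref{levy}) over the sphere of $\R^d$ and using (\ref{directions}), we obtain
$$
\kappa(P)\le\{4(1-8\theta^2)^2+o(1)\}\,\kappa^*(d).
$$
For $\theta$ near $1/4$, this contradicts $\liminf\kappa_N/\kappa^*(d)>1$. Thus (iii) is proved.

For (ii), write $\bz=(\bx',\by')'$, and put $\kappa_X=\int\|\bx\|^4d\Lambda$ and $\kappa_Y=\int\|\by\|^4d\Lambda$. Averaging over the unit vectors in the first $p$ coordinates gives
$$
\kappa_X\le\{4(1-8\theta^2)^2+o(1)\}\,\kappa^*(p).
$$
Mardia's statistic for the $\bY_j$ is a smooth function of sample moments through order four, and these have variances $O(N^{-1})$ uniformly over $H_1$. The statistic is therefore $q(q+2)+\kappa_Y+O_p(N^{-1/2})$, while its critical value is $q(q+2)+O(N^{-1/2})$. Since $\varphi^{(1)}$ accepts with probability at least $\beta$, we have $\kappa_Y=O(N^{-1/2})$. This is $o(\kappa^*(p))$, because $N^{1/2}\gamma/L^2=e^{L/2}/L^2\to\infty$.

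By Minkowski's inequality in $L^2(\Lambda)$, $\kappa(P)^{1/2}\le\kappa_X^{1/2}+\kappa_Y^{1/2}$. For $\theta$ near $1/4$, this contradicts $\liminf\kappa_N/\kappa^*(p)>1$. $\qed$

\subsection{The upper bound in Theorem \ref{rate}}

Let $\kappa_N/\rho_N\to\infty$, and consider the three cases of Appendix \ref{appB}. In case (b), (\ref{directions}) gives $\kappa(P)=O(\rho_N)$, a contradiction.

In case (a), Lemma \ref{transfer} holds with $\eps\asymp N^{-1/2}$. The band only widens if $\gamma+\gamma'$ is replaced by $\tilde\gamma=\min(\kappa_N,1)$, and $\tilde\gamma/\eps\to\infty$. Theorem \ref{stability} and averaging over directions then give $\kappa(P)=o(\tilde\gamma)$, a contradiction.

In case (c), we use $\varphi^{(3)}$ and put $l=\log N$. With probability at least $1-\beta/2$, we have $n\ge\delta N/2$ and $n^{-1}\sum_{j\le n}\|\bZ_j\|^2\le C$. On that event, acceptance implies $\max_{j\le n}\|\bZ_j\|\le Al^{1/2}$ for a constant $A$. Hence
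$$
\{1-\Pr(R=1,\ \|\bZ\|>Al^{1/2})\}^N\ge\beta/2.
$$
Since $\pi\ge\delta e^{-\gamma'}\ge\delta^2$, it follows that $\Pr(\|\bZ\|>Al^{1/2})\le C/N$.

Apply Lemma \ref{jumps} to $\bu'\bZ$, where $\|\bu\|=1$. For $16Al^{-1/2}\le y\le2Al^{1/2}$, take $i=\lceil2Al^{1/2}/y\rceil$, so that $i\le4Al^{1/2}/y\le l/4$. For large $N$,
$$
1-e^{-2\bar\Lambda(y)/i}\le2(2C/N)^{1/i}\le2e^{-l/(2i)}<1/2 ,
$$
and therefore
$$
\bar\Lambda(y)\le2ie^{-l/(2i)}\le8Al^{1/2}y^{-1}\exp\{-yl^{1/2}/(8A)\}.
$$
For smaller $y$, we have $\bar\Lambda(y)\le y^{-2}$. For larger $y$, we have $\bar\Lambda(y)\le\min(4e^{-l/4},Cy^{-8})$. Each of the three ranges contributes $O(1/l)$ to
$$
k_4(\bu'\bZ)=\int_0^\infty4y^3\bar\Lambda(y)\,dy .
$$
Averaging over $\bu$ gives $\kappa(P)=O(1/\log N)=O(\rho_N)$, again a contradiction. $\qed$

\end{document}
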